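\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{myremark}{Remark}[section]

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\HH{{\mathbb H}}
\def\FF{{\mathbb F}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\def\V{{\mathcal V}}
\def\PP{{\mathcal P}}
\def\g{{\mathfrak g}}
\def\ft{{\mathfrak t}}
\def\Al{{\mathfrak A}}
\def\ii{{\mathrm i}}
\def\Ad{\mathop{\rm Ad}\nolimits}
\def\ad{\mathop{\rm ad}\nolimits}
\def\Diag{\mathop{\rm diag}\nolimits}
\def\Rot{\mathop{\rm Rot}\nolimits}

\title{When Real and Complex Subspaces Form the Same Angles, with
Applications to Ritz Values and Products of Orthogonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise principal angles of three subspaces satisfy weak majorization
inequalities that read the same in real and in complex spaces. We show that
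the two fields agree on every constraint on these angles, with one exception.
If three subspaces of a complex or quaternionic space of dimension $n$ are
not all of dimension $n/2$, then there are three subspaces of $\RR^n$ with
the same dimensions and the same pairwise angles. The same holds for the
angles between neighbors in a closed chain of any length. Under this
assumption on the dimensions, the possible angles of real subspaces form a
convex polytope, defined by quantum Horn inequalities. If all dimensions
equal $n/2$, both the agreement and the convexity fail for every even $n$.

Convexity is unexpected here, because real Grassmannians are not simply
connected. Lifting to the spin group only represents the real angles as a
union of two convex sets. We prove that this union contains the boundary of
the set of complex angles, and then fill in the interior by an antipodal
argument.

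We give three applications. First, apart from one family of dimensions, we
determine all possible changes in the Ritz values of a real symmetric matrix
with given extreme eigenvalues, when the trial subspace turns through given
angles. Second, let real orthogonal matrices of order $n$ have unitary
conjugates whose product is the identity. Then they have orthogonal
conjugates with this property, provided that $n$ is odd, or one determinant
is $-1$, or each matrix has the eigenvalue $1$. Third, for angles prescribed
along the edges of a graph, real and complex subspaces agree for all choices
of dimensions with at most two equal to $n/2$ if and only if the graph has no
$K_4$ minor.
\end{abstract}

\begin{AM}
15A42, 15A29, 14N15, 53D20, 65F15, 05C83
\end{AM}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{REAL AND COMPLEX SUBSPACES}{ANGLES, RITZ VALUES, ORTHOGONAL MATRICES}

\section{Introduction}
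The relative position of two subspaces is described completely by their
dimensions and their principal angles, and the field of scalars plays no
role: every pair of complex subspaces becomes real in a suitable orthonormal
basis. Three complex subspaces cannot in general be made real in this way.
Perturbation bounds for angles and for Ritz values, however, involve three
subspaces only through their pairwise angles. We ask which triples of angle
vectors occur in a real space of a given dimension, and whether a complex
space allows more.

It is helpful to begin with three lines, which make angles
$\theta_1,\theta_2,\theta_3\in[0,\pi/2]$. In a real or complex space of
dimension at least three, the only constraints are
\begin{equation}\label{e.tri}
\theta_1\le\theta_2+\theta_3,\qquad
\theta_2\le\theta_3+\theta_1,\qquad
\theta_3\le\theta_1+\theta_2 .
\end{equation}
The lines in $\CC^2$ form a sphere, and there is one more constraint,
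\begin{equation}\label{e.per}
\theta_1+\theta_2+\theta_3\le\pi .
\end{equation}
Inequalities (\ref{e.tri}) and (\ref{e.per}) define a tetrahedron. Lines in
$\RR^2$ produce only its surface. Thus the answer depends on the dimension of
the space, it may depend on the field, and it need not be convex.

For subspaces of higher dimensions, let $\Theta(\X,\Y)$ denote the vector of
principal angles. Neretin \cite{Ner} and Qiu, Zhang, and Li \cite{QZL}
extend (\ref{e.tri}) to subspaces of equal dimensions; in terms of weak
majorization, $|\Theta(\X,\Z)-\Theta(\Y,\Z)|\prec_w\Theta(\X,\Y)$.
Knyazev and Argentati \cite{KA} prove related bounds for sines, cosines, and
their squares, in real and complex spaces, allowing $\Z$ to have any
dimension. By extending a Hermitian operator $A$ to an orthogonal projector,
they deduce for $\dim\X=\dim\Y$ the bound
\begin{equation}\label{e.KA}
\left|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)\right|
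\prec_w(\lambda_{\max}-\lambda_{\min})\sin\Theta(\X,\Y)
\end{equation}
on the change in Ritz values; see \cite{MSZ} for later bounds that involve
more of the spectrum. All these are necessary conditions. Neretin, who works
with real subspaces, conjectures at the end of \cite{Ner} that the complete
conditions are inequalities of the Horn--Klyachko type.

Our main result, Theorem \ref{t.main}, shows that the only exceptions are the
higher dimensional versions of lines in a plane. {\em If the subspaces in a
closed chain in $\CC^n$ or in the quaternionic space $\HH^n$ are not all of
dimension $n/2$, then there is a closed chain in $\RR^n$ with the same
dimensions and the same angles between neighbors.} The real angles then form
a convex polytope, defined by quantum Horn inequalities. For these dimensions
this answers Neretin's question, with the correction that inhomogeneous
inequalities such as (\ref{e.per}) must be included.

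For example, take three mutually orthogonal lines in $\CC^3$ and three lines
in $\CC^2$ at mutual angle $t\in(0,\pi/3)$. Their direct sums are three planes
in $\CC^5$ with pairwise angles $[\pi/2,t]$. The second summand has no
counterpart in $\RR^2$, and yet three planes with these angles exist in $\RR^5$.

The closest earlier results concern sums of matrices, which correspond to
infinitesimal angles. Kapovich, Leeb, and Millson \cite{KLM} show that the
triangle inequalities in a symmetric space of noncompact type depend only on
the Weyl group. Belkale and Kumar \cite{BK} show that the eigenvalue problems
for sums in the odd orthogonal and in the symplectic Lie algebras are
restrictions of the problem for Hermitian matrices. Neither statement carries
over automatically to the compact setting. The possible angles depend on $n$
even when the Weyl group does not, and the multiplicative version of the
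theorem of \cite{BK} is false for symplectic groups; see Remarks \ref{r.ex}
and \ref{r.sp}. We prove that it is true for odd orthogonal groups. We also
note that if one of three subspaces is a line, then the agreement of real and
complex angles follows from Brickman's theorem on the real numerical range
\cite{Bri}.

Our proof uses the known convexity theorems for products of conjugacy classes
\cite{AMM,Mei,MW}, and a passage from such products to products of
involutions. The latter is a multiplicative counterpart of a theorem of O'Shea
and Sjamaar \cite{OS}. It is proved by Falbel and Wentworth \cite{FW} for
Lagrangian involutions and by Schaffhauser \cite{Sch} for involutions of
maximal rank; a version without the rank restriction is conjectured in
\cite{Sch}, and related products of double cosets are studied in \cite{Paw}.
We include a proof of the version that we need. These tools require a simply
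connected group, and they only show that the angles of real triples form a
union of two convex sets. The central step, which compares this union with
the complex set, is in Subsection \ref{ss.real}.

Section \ref{s.prelim} collects the definitions and the tools.
Section \ref{s.main} contains the main theorem. In Section \ref{s.ritz} we
obtain necessary and sufficient conditions for the quantities in (\ref{e.KA}).
Section \ref{s.appl} treats products of orthogonal matrices and angles
prescribed along the edges of a graph.

\section{Definitions and Preliminaries}\label{s.prelim}

\subsection{Principal Angles and Reflections}
Let $\FF$ be $\RR$, $\CC$, or $\HH$, and give $\FF^n$ the standard scalar
product. A subspace $\X$ has the orthogonal projector $P_\X$ and the
reflection $R_\X=2P_\X-I$. Let $\dim\X=p$ and $\dim\Y=q$, where $0<p,q<n$.
The cosines of the principal angles are the $\min\{p,q\}$ largest singular
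values of $P_\X P_\Y$. At most $k=\min\{p,q,n-p,n-q\}$ angles are nonzero.
From now on $\Theta(\X,\Y)$ lists the $k$ largest angles in nonincreasing
order, so it is a point of the simplex
$$
\Sigma_n(p,q)=\{\Theta\in\RR^k:\ \pi/2\ge\theta_1\ge\cdots\ge\theta_k\ge0\}.
$$

Let $\Rot(\varphi)$ be the rotation of the plane through $\varphi$, and let
$J=\Diag(1,-1)$. By Jordan's canonical form, e.g., \cite{Hal69}, which over
each of the three fields follows from the singular value decomposition, there
is an orthonormal basis in which
\begin{equation}\label{e.can}
\begin{split}
R_\X&=\Diag(J,\ldots,J,E'),\\
R_\Y&=\Diag(J\Rot(2\theta_1),\ldots,J\Rot(2\theta_k),E'').
\end{split}
\end{equation}
Here $E'$ and $E''$ are diagonal sign matrices that depend only on $n,p,q$,
and $E'E''$ has $|p-q|$ diagonal entries $-1$ and $|n-p-q|$ diagonal entries
$1$. In particular, two pairs with the same dimensions and angles are
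congruent, and any two reflections are real in some orthonormal basis. The
latter is also true if one of the reflections is $\pm I$.

Let $w_n(p,q;\Theta)\in\RR^n$ be the nonincreasing arrangement of the $2k$
numbers $\pm\theta_j/\pi$, of $|n-p-q|$ zeros, and of $|p-q|$ copies of
$\frac12\,{\rm sign}(p-q)$. This vector is an affine function of
$\Theta\in\Sigma_n(p,q)$. Its entries $w_j$ lie in $[-\frac12,\frac12]$ and
add up to $(p-q)/2$. By (\ref{e.can}), the eigenvalues of $R_\X R_\Y$ are
$\exp(2\pi\ii w_j)$. Given $n,p,q$, these eigenvalues determine $\Theta$.

\subsection{Products of Unitary Matrices}
Let $0<r<n$. For a subset $I=\{i_1<\cdots<i_r\}$ of $\{1,\ldots,n\}$, let
$\sigma_I$ be the Schubert class with the partition $(n-r+j-i_j)_{j=1}^r$ in
the Grassmannian of $r$-dimensional subspaces of $\CC^n$. We call
$(I_1,\ldots,I_m;d)$ {\em admissible} if the subsets have a common size $r$,
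and ${\sf q}^d$ times the class of a point occurs with a nonzero coefficient
in the small quantum product $\sigma_{I_1}*\cdots*\sigma_{I_m}$, where
${\sf q}$ is the quantum parameter. For given $n$ and $m$ there are finitely
many admissible tuples.

\begin{theorem}\label{t.AW}
{\rm(Agnihotri and Woodward \cite{AW}, Belkale \cite{Bel})}
Let $w^1,\ldots,w^m\in\RR^n$ be nonincreasing, with $w^i_1-w^i_n\le1$ and
$\sum_{i,j}w^i_j=0$. Unitary matrices $U_i$ with the eigenvalues
$\exp(2\pi\ii w^i_j)$ and with $U_1\cdots U_m=I$ exist if and only if
\begin{equation}\label{e.horn}
\sum_{i=1}^m\sum_{j\in I_i}w^i_j\le d
\qquad\mbox{for all admissible }(I_1,\ldots,I_m;d).
\end{equation}
\end{theorem}

These are the quantum Horn inequalities. The theorem is usually stated with
$\sum_jw^i_j=0$ for every $i$. Subtracting from each $w^i$ its mean reduces
our statement to that case and does not change (\ref{e.horn}).

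\subsection{Products of Conjugacy Classes}
In this subsection and the next, $\hat G$ is a compact Lie group whose
identity component $G$ is simply connected. The word ``conjugate'' refers to
conjugation by $G$, which is simultaneous for pairs, and $C(g)$ is the class
of $g\in\hat G$. We give the Lie algebra $\g$ a $\hat G$-invariant scalar
product, and write $\rho(g)$ for the Riemannian distance from the identity
$e$ to $g\in G$.

The classes in $G$ are parametrized bijectively by $\xi\mapsto C(\exp\xi)$,
where $\xi$ ranges over the fundamental alcove $\Al$. This is the part of a
closed Weyl chamber where the operator norm satisfies $\|\ad\xi\|\le2\pi$.
Moreover,
\begin{equation}\label{e.rho}
\rho(\exp\xi)=|\xi|\qquad\mbox{if }\|\ad\xi\|\le2\pi ;
\end{equation}
see \cite[Ch. VII]{Hel}.

More generally, let $g\in\hat G$, and let $\ft$ be a maximal abelian
subalgebra of the centralizer of $g$ in $\g$. Call $\xi\in\ft$ regular if the
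centralizer of $g\exp\xi$ in $\g$ equals $\ft$. The closures of the connected
components of the regular set are convex polytopes, the {\em alcoves} for $g$.

\begin{theorem}\label{t.Mei}
{\rm(Meinrenken and Woodward \cite{MW}, Meinrenken \cite[Th. 1.1]{Mei})}
Let $g_i\in\hat G$ satisfy $g_1\cdots g_m\in G$, and let $\Al_i$ be an alcove
for $g_i$. The points $(\xi_i)\in\Al_1\times\cdots\times\Al_m$ with
$e\in C(g_1\exp\xi_1)\cdots C(g_m\exp\xi_m)$ form a convex polytope.
\end{theorem}

The statement in \cite{Mei} uses classes twisted by diagram automorphisms and
one particular alcove. It is equivalent to the one above: each component of
$\hat G$ contains an element that acts by a diagram automorphism, and all
alcoves for elements of a given component are related by affine maps that
preserve the classes; see \cite[Ex. 2.1 and Props. 2.2, 2.3]{Mei}.

Let $C_1,\ldots,C_m$ be classes with $C_1\cdots C_m\subset G$, and put
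$$
M=C_1\times\cdots\times C_m,\qquad \Phi(g_1,\ldots,g_m)=g_1\cdots g_m .
$$
The group $G$ acts on $M$ by conjugation, and $\xi_M$ denotes the vector
field generated by $\xi\in\g$. Then $M$ is a compact connected
quasi-Hamiltonian $G$-space with the moment map $\Phi$; see \cite{AMM} and
\cite[Sect. 3]{Mei}. We only use the following consequences.

\begin{theorem}\label{t.AMM}
{\rm(Alekseev, Malkin, and Meinrenken \cite[Th. 7.2 and Rem. 3.2]{AMM})}
\begin{enumerate}
\item[\rm(a)] The fibers of $\Phi$ are connected, and
$\Delta(M)=\{\xi\in\Al:\exp\xi\in\Phi(M)\}$ is convex.
\item[\rm(b)] There is $\delta>0$, depending only on $G$ and its metric, such
that $M_\delta=\{\rho\circ\Phi<\delta\}$ carries an invariant symplectic form
$\omega$ with the moment map $\mu=\log\Phi$, i.e.,
$d\langle\mu,\xi\rangle=\omega(\xi_M,\cdot)$ for all $\xi\in\g$.
\end{enumerate}
\end{theorem}

\subsection{Closing Chains of Involutions}
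On $M_\delta$ we put $f=|\mu|^2=(\rho\circ\Phi)^2$. The next lemma follows
Kirwan's analysis of this function \cite{Kir}.

\begin{lemma}\label{l.hess}
Let $x\in M_\delta$ be a critical point of $f$, with the Hessian $B$, and let
$\eta=\mu(x)$. Then the group $\exp(\RR\eta)$ fixes $x$. Let $D$ be the
generator of its action on $T_xM$.
\begin{enumerate}
\item[\rm(a)] The form $B$ is nonnegative on $\ker D$, and $B(Dv,v')=-B(v,Dv')$.
\item[\rm(b)] If $B\ge0$, then $x$ is a global minimum of $\rho\circ\Phi$ on $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi=\langle\mu,\eta\rangle$, so that
\begin{equation}\label{e.f}
f=2\phi-|\eta|^2+|\mu-\eta|^2 .
\end{equation}
Then $d\phi(x)=0$, which means that $\eta_M(x)=0$. The Hessian of $\phi$ at
$x$ is $\pm\omega(D\cdot,\cdot)$, and $B$ is twice the sum of this Hessian and
$|d\mu|^2$. Together with the invariance of $f$, this gives (a).

Let $B\ge0$. We first show that $x$ is a local minimum. Let $T_0,T_1$ be the
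kernel and the range of $D$, and let $\g_0,\g_1$ be those of $\ad\eta$. Both
operators are skew for invariant scalar products, so $T_xM=T_0\oplus T_1$ and
$\g=\g_0\oplus\g_1$. By equivariance, $d\mu(T_j)\subset\g_j$, and the space
$O=\{\xi_M(x):\xi\in\g_1\}$ lies in $T_1$ and is mapped by $d\mu$ onto $\g_1$.
Hence $Y=\mu^{-1}(\g_0)$ is a submanifold near $x$, and the $G$-orbits through
any neighborhood of $x$ in $Y$ cover a neighborhood of $x$ in $M$. We have
$$
T_xY=T_0\oplus W,\qquad W=T_1\cap\ker d\mu .
$$

The form $\omega$ is nondegenerate on $T_1$, since $\omega(T_0,T_1)=0$. It is
nondegenerate on $O$, since
$\omega(\xi_M,\zeta_M)=\pm\langle\eta,[\xi,\zeta]\rangle$ at $x$. Therefore it
is nondegenerate on $W$, which is the $\omega$-complement of $O$ in $T_1$. The
operator $D$ maps $W$ bijectively onto itself, so the Hessian of $\phi$ is
nondegenerate on $W$. There it equals $B/2$, so it is positive definite.

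The fixed points of $\exp(\RR\eta)$ near $x$ form a submanifold of $Y$ with
the tangent space $T_0$, and they are critical points of $\phi$. By the
Morse--Bott lemma, $\phi\ge|\eta|^2$ on $Y$ near $x$. Now (\ref{e.f}) and the
invariance of $f$ give $f\ge|\eta|^2$ near $x$ in $M$.

The set $S=\{\rho\circ\Phi\le|\eta|\}\subset M_\delta$ is connected. Indeed,
by (\ref{e.rho}) and Theorem \ref{t.AMM}(a), it is the preimage of a convex
set under the map $M\to\Delta(M)$, which is a continuous surjection of compact
spaces with connected fibers. Let $S_0\subset S$ consist of the critical
points of $f$ with the value $|\eta|^2$ and a nonnegative Hessian. This set is
closed and contains $x$. Each of its points is a local minimum, as we have
just shown. Nearby points of $S$ then have the same value and are local minima
too, so $S_0$ is open in $S$. Thus $S_0=S$, which proves (b).
\end{proof}

By an involution we mean an element $s\in\hat G$ with $s^2=e$. The comparison
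of Hessians in the next proof is in the spirit of Duistermaat \cite{Dui}.

\begin{lemma}\label{l.close}
Let $(a_i,b_i)$, $i=1,\ldots,m$, be pairs of involutions such that $b_i$ is
conjugate to $a_{i+1}$, with indices modulo $m$. If
$e\in C(a_1b_1)\cdots C(a_mb_m)$, then there are involutions $s_1,\ldots,s_m$
such that $(s_i,s_{i+1})$ is conjugate to $(a_i,b_i)$ for all $i$ modulo $m$.
\end{lemma}
\begin{proof}
Take $C_i=C(a_ib_i)$, and describe a point of $M$ by the sequence $t_1=a_1$,
$t_{i+1}=t_ig_i$, $i=1,\ldots,m$. By induction $t_i\in Ga_i$, so
$\Phi=a_1t_{m+1}\in G$. Let $\tau$ replace every $t_i$ with $t_i^{-1}$. This
replaces $g_i$ with $t_ig_i^{-1}t_i^{-1}$, which lies in $C_i$ because
$a_i(a_ib_i)^{-1}a_i=a_ib_i$. Thus $\tau$ is a smooth involution of $M$, and
\begin{equation}\label{e.tau}
\Phi(\tau x)=a_1\Phi(x)^{-1}a_1,\qquad
\tau(u\cdot x)=(a_1ua_1)\cdot\tau x\quad(u\in G).
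\end{equation}
Let $L$ consist of the sequences in which each $(t_i,t_{i+1})$ is conjugate to
$(a_i,b_i)$. It is compact, nonempty, and fixed by $\tau$. We need a point of
$L$ with $\Phi=e$.

The set $L$ is open in the fixed point manifold of $\tau$. To see this, let
$(s,t)$ and $(s',t')$ be nearby pairs of involutions with conjugate products.
After conjugation by an element near $e$ we have $st=s't'=g$. Both $s$ and
$s'$ conjugate $g$ to $g^{-1}$, so $u=\exp(\frac12\log(s's))$ commutes with
$g$. Also $sus=u^{-1}$. Hence $usu^{-1}=u^2s=s'$ and $utu^{-1}=t'$. In
particular, $T_xL$ is the eigenspace of $d\tau$ for the eigenvalue $1$.

Let $x$ minimize $\rho\circ\Phi$ on $L$, and suppose that the minimum $\ell$
is positive.

First let $\ell<\delta$. By (\ref{e.tau}), $f$ is invariant under $\tau$. Thus
$x$ is a critical point of $f$ on $M$, the two eigenspaces of $d\tau$ are
$B$-orthogonal, and $B\ge0$ on $T_xL$. Also by (\ref{e.tau}),
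$\Ad(a_1)\eta=-\eta$, and $d\tau$ anticommutes with $D$. The space $T_xM$ is
the direct sum of the eigenspaces of $D^2$, which are $B$-orthogonal and
invariant under $d\tau$. On $\ker D^2=\ker D$ we have $B\ge0$ by
Lemma \ref{l.hess}(a). If $D^2v=-\kappa^2v$ with $\kappa>0$ and
$d\tau(v)=-v$, then $Dv\in T_xL$, and
$$
\kappa^2B(v,v)=B(Dv,Dv)\ge0 .
$$
Consequently $B\ge0$ on $T_xM$. By Lemma \ref{l.hess}(b), $\ell$ is the
minimum on $M$, which contradicts $e\in\Phi(M)$.

We reduce the general case to this one by adding a pair. The class $C(a_1)$ is
a compact symmetric space. Its geodesics from $a_1$ are
$t\mapsto\exp(-t\eta/2)a_1\exp(t\eta/2)=a_1\exp(t\eta)$, where
$\Ad(a_1)\eta=-\eta$, and the first conjugate point occurs at
$t=2\pi/\|\ad\eta\|$; see \cite[Ch. VII]{Hel}. A shortest geodesic to
$t_{m+1}$ therefore gives such an $\eta$ with $\Phi(x)=\exp\eta$ and
$\|\ad\eta\|\le2\pi$. By (\ref{e.rho}), $|\eta|=\ell$. Choose
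$0<\varepsilon<1$ with $\varepsilon\ell<\delta$, and append the pair
$$
\bigl(a_1\exp\eta,\ a_1\exp(\varepsilon\eta)\bigr),
$$
whose members are conjugate to $a_1$ and whose product is
$\exp(-(1-\varepsilon)\eta)$. The convex set $\Delta(M)$ contains $0$ and a
conjugate of $\eta$, so $\exp((1-\varepsilon)\eta)\in\Phi(M)$. Hence the
$m+1$ pairs again satisfy the hypothesis of the lemma. The minimum on the new
set $L$ is at least $\ell-(1-\varepsilon)\ell$ by the triangle inequality, and
the evident extension of $x$ attains this value. Since
$0<\varepsilon\ell<\delta$, the first case gives a contradiction.
\end{proof}

A special case is the following known statement.

\begin{corollary}\label{c.FW}
{\rm(Falbel and Wentworth \cite{FW})}
If $W_1W_2W_3=I$ in $U(q)$, then there are antiunitary involutions
$c_1,c_2,c_3$ of $\CC^q$ such that $c_ic_{i+1}$ is unitarily similar to $W_i$
for all $i$ modulo $3$.
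\end{corollary}
\begin{proof}
Multiplying each $c_i$ by a unit scalar $\zeta_i$ multiplies $c_ic_{i+1}$ by
$\zeta_i\bar\zeta_{i+1}$, so we may assume that $\det W_i=1$. Then $W_i$ is
similar to $d_i^2$ for a diagonal $d_i\in SU(q)$. Let $c$ be complex
conjugation, and apply Lemma \ref{l.close} in $SU(q)\cup SU(q)c$ to the pairs
$(c,d_i^{-1}cd_i)$, whose products are $d_i^2$.
\end{proof}

\section{Angles in Real, Complex, and Quaternionic Spaces}\label{s.main}
Fix $m\ge3$ and dimensions $0<p_1,\ldots,p_m<n$, with indices modulo $m$. Put
$\Sigma=\prod_{i}\Sigma_n(p_i,p_{i+1})$. Let $\PP_\FF$ be the compact set of
all $\Theta=(\Theta^1,\ldots,\Theta^m)\in\Sigma$ for which there are subspaces
$\X_i\subset\FF^n$ with
$$
\dim\X_i=p_i,\qquad\Theta(\X_i,\X_{i+1})=\Theta^i,\qquad i=1,\ldots,m.
$$
We write $R_i=R_{\X_i}$ and $w^i=w_n(p_i,p_{i+1};\Theta^i)$. The vectors $w^i$
satisfy the assumptions of Theorem \ref{t.AW}. Let $\PP\subset\Sigma$ be the
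convex polytope defined by (\ref{e.horn}).

\begin{theorem}\label{t.main}
If $p_1,\ldots,p_m$ are not all equal to $n/2$, then
$$
\PP_\RR=\PP_\CC=\PP_\HH=\PP .
$$
If they are all equal to $n/2$, then $\PP_\CC=\PP_\HH=\PP$, while $\PP_\RR$ is
a proper subset of $\PP$ and is not convex.
\end{theorem}

Extension of scalars gives $\PP_\RR\subset\PP_\CC\subset\PP_\HH$. The equality
$\PP_\CC=\PP$ follows at once from Section \ref{s.prelim}. Indeed, the
matrices $R_iR_{i+1}$ multiply to $I$, so $\PP_\CC\subset\PP$ by
Theorem \ref{t.AW}. For the converse we use Theorem \ref{t.AW} and apply
Lemma \ref{l.close} to the pairs (\ref{e.can}) in the group
$\{U\in U(n):\det U=\pm1\}$. The rest of the section deals with the change of
the field.

\subsection{Real Angles as a Union of Two Convex Sets}
Let $\Pi:{\rm Pin}(n)\to O(n)$ be the standard double covering. The group
${\rm Pin}(n)$ is generated by the unit vectors in the Clifford algebra, and
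its identity component ${\rm Spin}(n)$ is simply connected for $n\ge3$.

\begin{lemma}\label{l.orth}
Let $n\ge3$. Then $\Theta\in\PP_\RR$ if and only if there are matrices
$U_i\in O(n)$ with the eigenvalues $\exp(2\pi\ii w^i_j)$ and with
$U_1\cdots U_m=I$.
\end{lemma}
\begin{proof}
For necessity take $U_i=R_iR_{i+1}$. For sufficiency let
$\hat G={\rm Pin}(n)\cup\ii\,{\rm Pin}(n)$ in the complexified Clifford
algebra, and put $\Pi(\ii g)=\Pi(g)$. The reflection $R_\X$ in a nonzero
proper subspace has exactly two lifts $\pm s$ that are involutions. They are
scalar multiples of $v_1\cdots v_r$, where the $v_j$ form an orthonormal basis
of $\X^\perp$. If $v\in\X$ is a unit vector, then $v_1v\in{\rm Spin}(n)$
conjugates $s$ to $-s$. Thus all involutions that cover reflections in
subspaces of a given dimension $p_i$ are conjugate.

Real orthogonal matrices with the same eigenvalues are orthogonally similar.
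By (\ref{e.can}), $U_i$ is therefore the product of the reflections in two
real subspaces of dimensions $p_i,p_{i+1}$ with the angles $\Theta^i$. Lift
these reflections to involutions $a_i,b_i$. Then $b_i$ is conjugate to
$a_{i+1}$, so $a_1b_1\cdots a_mb_m$ lies in ${\rm Spin}(n)$. It covers $I$,
and hence equals $\pm1$. We change the sign of $b_m$ if necessary, apply
Lemma \ref{l.close}, and project to $O(n)$.
\end{proof}

\begin{lemma}\label{l.two}
Let $m=3$, and let $p_1,p_2,p_3$ not all equal $n/2$. Then
$\PP_\RR=\PP^+\cup\PP^-$, where $\PP^+$ and $\PP^-$ are compact and convex.
\end{lemma}
\begin{proof}
The assumption implies $n\ge3$. Pairing equal entries of $E'E''$ in
(\ref{e.can}), we see that a real orthogonal matrix with the eigenvalues
$\exp(2\pi\ii w^i_j)$ is orthogonally similar to
$$
N_i=\Diag(\Rot(\varphi_1),\ldots,\Rot(\varphi_l),E),\qquad
\pi\ge\varphi_1\ge\cdots\ge\varphi_l\ge0 .
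$$
Here $E$ is empty, $(1)$, $(-1)$, or $\Diag(1,-1)$, and does not depend on
$\Theta^i$. The vector $\varphi$ consists of a fixed number of entries $\pi$,
then $2\Theta^i$, and then a fixed number of zeros.

Let $g_i\in{\rm Pin}(n)$ cover $\Diag(I_{2l},E)$. The generators of the $l$
plane rotations span a maximal abelian subalgebra of the centralizer of $g_i$
in $\g$, and $N_i=\Pi(g_i\exp\xi_i)$, where $\xi_i$ has the coordinates
$\varphi$. When all inequalities for $\varphi$ are strict, the matrix has
simple eigenvalues, so the point is regular. Hence the whole simplex of
vectors $\varphi$ lies in one alcove for $g_i$, and $\Theta^i\mapsto\xi_i$ is
an affine map into this alcove. Also $g_1g_2g_3\in{\rm Spin}(n)$, because
$\det N_i=(-1)^{p_i-p_{i+1}}$. By Theorem \ref{t.Mei}, applied with $g_3$ and
with $-g_3$, the two sets
$$
\PP^\pm=\{\Theta\in\Sigma:\ \pm1\in
C(g_1\exp\xi_1)\,C(g_2\exp\xi_2)\,C(g_3\exp\xi_3)\}
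$$
are compact and convex. They lie in $\PP_\RR$ by Lemma \ref{l.orth}.

Conversely, let a real triple be given, with $p_1\ne n/2$, say. Write
$R_iR_{i+1}=Q_iN_iQ_i^{-1}$ with $Q_i\in O(n)$. Applying $Q_2^{-1}$ to the
triple, we may take $Q_2=I$. For the two pairs that involve $\X_1$, the block
$E'E''$ is not empty. Hence $N_1$ and $N_3$ have real eigenvectors, and each
commutes with an orthogonal matrix of determinant $-1$. We can therefore
choose $Q_1,Q_3\in SO(n)$. Lifting them to ${\rm Spin}(n)$ shows that
$\Theta\in\PP^+\cup\PP^-$.
\end{proof}

\subsection{From Complex to Real Triples}\label{ss.real}
We first show that a triple can be deformed freely unless it has a special
symmetry.

\begin{lemma}\label{l.open}
Let $s_1,s_2,s_3$ be unitary or antiunitary operators on $\CC^N$ with
$s_i^2=\pm I$. Suppose that no nonzero traceless skew-Hermitian matrix
anticommutes with all three. Then for all $h_1,h_2,h_3\in SU(N)$ near $I$ there
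are operators $s_1',s_2',s_3'$ such that $(s_i',s_{i+1}')$ is conjugate under
$SU(N)$ to $(s_i,h_is_{i+1}h_i^{-1})$ for all $i$ modulo $3$.
\end{lemma}
\begin{proof}
Let $K_i$ be the centralizer of $s_i$ in $SU(N)$. Conjugation by $s_i$ is an
orthogonal involution of $\mathfrak{su}(N)$, so the orthogonal complement of
the Lie algebra of $K_i$ consists of the matrices that anticommute with $s_i$.
By the assumption, the three Lie algebras span $\mathfrak{su}(N)$. The
implicit function theorem gives $k_i\in K_i$ with $k_1h_1k_2h_2k_3h_3=I$. Put
$u_1=I$, $u_{i+1}=u_ik_ih_i$, and $s_i'=u_is_iu_i^{-1}$. Then $u_4=u_1$, and
$u_ik_i$ performs the required conjugation.
\end{proof}

The next statement is the core of the paper.

\begin{theorem}\label{t.real}
Let $m=3$, and let $p_1,p_2,p_3$ not all equal $n/2$. Then
$\PP_\CC\subset\PP_\RR$.
\end{theorem}
\begin{proof}
We use induction on $n$; for $n=2$ there is nothing to prove. Call
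$\Theta\in\PP_\CC$ {\em free} if $\PP_\CC$ contains a neighborhood of $\Theta$
in $\Sigma$. The proof has three steps.

{\em Step 1: a point of $\PP_\CC$ that is not free lies in $\PP_\RR$.}
Let $R_1,R_2,R_3$ realize such a point. Every vector in
$\Sigma_n(p_i,p_{i+1})$ near $\Theta^i$ is realized by a pair
$(R_i,h_iR_{i+1}h_i^{-1})$, where $h_i$ consists of small rotations in the
planes of (\ref{e.can}). By Lemma \ref{l.open}, some skew-Hermitian
$\eta\ne0$ anticommutes with all $R_i$. Let $\V_0$, $\V_+$, and $\V_-$ be the
kernel and the positive and negative spectral subspaces of $\ii\eta$. Each
$R_i$ preserves $\V_0$ and interchanges $\V_+$ and $\V_-$. Thus
$\dim\V_+=\dim\V_-=q\ge1$. We replace the restrictions of the triple to
$\V_+\oplus\V_-$ and to $\V_0$ with real ones separately.

The restrictions $W_i$ of $R_iR_{i+1}$ to $\V_+$ are unitary, and
$W_1W_2W_3=I$. The restriction of $R_iR_{i+1}$ to $\V_-$ is similar, by means
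of $R_i$, to $W_i^{-1}$. Take $c_1,c_2,c_3$ from Corollary \ref{c.FW}, and
regard them as real operators on $\RR^{2q}$. They are reflections with zero
trace. The spectrum of the real operator $c_ic_{i+1}$ consists of the
eigenvalues of $W_i$ and their complex conjugates. This is the spectrum of
$R_iR_{i+1}$ on $\V_+\oplus\V_-$.

Since $R_i$ has zero trace on $\V_+\oplus\V_-$, its trace on $\V_0$ is
$2p_i-n$. These traces are not all zero. Hence $\V_0\ne\{0\}$, and the three
subspaces $\X_i\cap\V_0$ are not all of half the dimension of $\V_0$. If one of
them is $\{0\}$ or $\V_0$, then the three restricted reflections are real in a
suitable basis. Otherwise the induction hypothesis applies. In both cases we
obtain real reflections $R^0_i$ of order $n-2q$ with the traces $2p_i-n$, such
that $R^0_iR^0_{i+1}$ has the spectrum of $R_iR_{i+1}$ on $\V_0$.

The real reflections $c_i\oplus R^0_i$ have the same traces as the $R_i$, and
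their pairwise products have the same spectra. Thus they realize $\Theta$.

{\em Step 2: a point of $\PP_\CC$ on a vertex or an edge of $\Sigma$ lies in
$\PP_\RR$.}
At least two of the vectors $\Theta^i$ are then vertices of their simplices,
so their entries are $0$ or $\pi/2$. By (\ref{e.can}), the corresponding two
pairs of reflections commute. Any two pairs in a triple have a common member,
so one reflection commutes with both others. In each of its two eigenspaces we
choose an orthonormal basis in which the other two reflections are real. Then
all three are real.

{\em Step 3: all points of $\PP_\CC$ lie in $\PP_\RR$.}
Otherwise, let $F$ be a face of $\Sigma$ of the smallest dimension that
contains a point $\Theta\in\PP_\CC\setminus\PP_\RR$, where $F=\Sigma$ is
allowed. Then $\dim F\ge2$ by Step 2. Let $S^1$ be the unit circle in a
two-dimensional space of directions parallel to $F$.

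For $u\in S^1$, consider the last point of the compact set $\PP_\CC$ on the
ray $\{\Theta+tu:t\ge0\}$. It belongs to $F$. If it lies in a proper face of
$F$, then it is in $\PP_\RR$ by the choice of $F$. If it lies in the relative
interior of $F$, then it is not free, and it is in $\PP_\RR$ by Step 1. Thus
every such ray meets $\PP_\RR$. By Lemma \ref{l.two}, the sets
$$
Z^\pm=\{u\in S^1:\ \Theta+tu\in\PP^\pm\mbox{ for some }t\ge0\}
$$
cover $S^1$. They are closed, since $\PP^\pm$ are compact.

One of $Z^+$ and $Z^-$ contains two opposite directions. This is the simplest
case of the Lusternik--Schnirelmann theorem: otherwise the antipodal map would
interchange the two sets, and they would be disjoint, closed, and nonempty,
although $S^1$ is connected. So $\Theta$ lies on a segment with both ends in
$\PP^+$ or both ends in $\PP^-$. By convexity $\Theta\in\PP_\RR$, which is a
contradiction.
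\end{proof}

\subsection{From Quaternionic to Complex Triples}
Here the smaller set is already known to be convex, so it is enough to examine
extreme points.

\begin{lemma}\label{l.quat}
Let $c_1,c_2,c_3$ be antiunitary operators on $\CC^{2n}$ with $c_i^2=-I$. Then
there are $W_i\in U(n)$ with $W_1W_2W_3=I$ such that $c_i^{-1}c_{i+1}$ is
unitarily similar to $W_i\oplus W_i$.
\end{lemma}
\begin{proof}
We use induction on $n$. Each $c_i$ is unitarily similar to the operator
$c(x,y)=(-\bar y,\bar x)$. Multiplying the $c_i$ by unit scalars multiplies the
operators $c_i^{-1}c_{i+1}$ by scalars whose product is $1$. So we may assume
that each $c_i$ is conjugate to $c$ under $SU(2n)$.

Let $\Al$ be the fundamental alcove of $SU(n)$, in the diagonal matrices. By
the Cartan decomposition for $SU(2n)/Sp(n)$, see \cite{Hel}, a pair of such
operators is conjugate under $SU(2n)$ to
$$
(c,\ d^{-1}cd)=(c,\ cd^2),\qquad d=\exp(\xi/2)\oplus\exp(\xi/2),
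$$
with $\xi\in\Al$. The spectrum of $d^2$ determines $\xi$. Let
$\Omega\subset\Al^3$ be the compact set of the points $(\xi_1,\xi_2,\xi_3)$
that arise from triples. Let $\Delta\subset\Al^3$ consist of the points for
which some conjugates of the $\exp\xi_i$ multiply to $I$. We have to show that
$\Omega\subset\Delta$. Since $\Delta$ is convex by Theorem \ref{t.AW}, it
suffices to consider an extreme point of the convex hull of $\Omega$. This
point lies in $\Omega$; let $c_1,c_2,c_3$ realize it.

If it is a vertex of $\Al^3$, as it always is for $n=1$, then the matrices
$\exp\xi_i$ are scalar. Their product is $I$, because so is the product of the
$c_i^{-1}c_{i+1}$. If it is not a vertex, then $\Omega$ cannot contain a
neighborhood of it in $\Al^3$. By Lemma \ref{l.open}, a nonzero traceless
skew-Hermitian $\eta$ anticommutes with all $c_i$. The Hermitian matrix
$\ii\eta$ is not scalar, and it commutes with the antilinear operators $c_i$.
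Its eigenspaces are proper invariant subspaces of all $c_i$, and they have
even dimensions. We apply the induction hypothesis in each eigenspace and take
direct sums.
\end{proof}

Let $m=3$ and $\Theta\in\PP_\HH$. Identify $\HH^n$ with $\CC^{2n}$, so that
the quaternionic operators are those that commute with $c$. The operators
$c_i=cR_i$ satisfy $c_i^2=-I$ and $c_i^{-1}c_{i+1}=R_iR_{i+1}$. The form
(\ref{e.can}) is real, so the complex matrix $R_iR_{i+1}$ of order $2n$ has
the eigenvalues $\exp(2\pi\ii w^i_j)$, each repeated twice. Lemma \ref{l.quat}
and Theorem \ref{t.AW} give $\Theta\in\PP=\PP_\CC$.

\subsection{Longer Chains and the Exceptional Dimensions}
We now complete the proof of Theorem \ref{t.main}.

Let $\X_1,\ldots,\X_m$ be a complex chain, numbered so that $p_1\ne n/2$. By
Theorem \ref{t.real}, each triple $(\X_1,\X_i,\X_{i+1})$, $1<i<m$, has a real
counterpart with the same dimensions and angles. Pairs with the same
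dimensions and angles are congruent. Hence we can move these real triples
successively by orthogonal transformations so that consecutive ones agree on
their common pair. This gives a real chain and proves
$\PP_\CC\subset\PP_\RR$. The same argument proves $\PP_\HH\subset\PP_\CC$ for
all $m$ and all dimensions.

Finally, let all $p_i$ equal $n/2$. By setting
$\Theta^3=\cdots=\Theta^{m-1}=0$ we reduce to $m=3$. Let all entries of
$\Theta^2$ and $\Theta^3$ equal $\pi/4$. By (\ref{e.can}), this says exactly
that $R_1$ and $R_2$ anticommute with $R_3$, i.e., in a suitable basis,
$$
R_3=\left[\begin{array}{cc}I&0\\0&-I\end{array}\right],\qquad
R_j=\left[\begin{array}{cc}0&V_j^\ast\\V_j&0\end{array}\right],\quad j=1,2,
$$
where $V_1,V_2$ are arbitrary unitary matrices, orthogonal in the real case.
Then $R_1R_2=\Diag(V_1^\ast V_2,V_1V_2^\ast)$, so $2\Theta^1$ lists the
absolute values of the arguments of the eigenvalues of $V_1^\ast V_2$. Over
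$\CC$ every $\Theta^1$ occurs. Over $\RR$, a vector $\Theta^1$ occurs if and
only if each of its entries in $(0,\pi/2)$ has even multiplicity. This set
contains all vertices of the simplex but not the whole simplex. Thus
$\PP_\RR$ is not convex, and Theorem \ref{t.main} is proved.

\begin{myremark}\label{r.ex}
Inequalities with $d>0$ cannot be omitted. Let $m=3$ and $p_i=p$, where
$2p\le n<3p$. Put $r=3p-n$ and $I=\{p-r+1,\ldots,p\}$. The class $T$ with the
partition $(1^r)$ satisfies $T^{n-p}=\sigma_I$ and $T^n={\sf q}^r$, and
$T^{n-r}$ is the class of a point; see \cite{AW}. Since $3(n-p)=n+(n-r)$, the
tuple $(I,I,I;r)$ is admissible. Therefore
$$
\sum_{j=p-r+1}^{p}\left(\theta^1_j+\theta^2_j+\theta^3_j\right)\le r\pi ,
$$
which extends (\ref{e.per}). The point with all angles equal to $\pi/2$
violates this inequality. It satisfies all inequalities with $d=0$, since they
are homogeneous in this case and small equal angles occur in $\CC^n$.
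\end{myremark}

\begin{myremark}
In the exceptional case with $n\ge4$, Lemma \ref{l.orth} still applies. It
reduces membership in $\PP_\RR$ to finitely many questions about products of
conjugacy classes of ${\rm Spin}(n)$, which are answered by the inequalities
of Teleman and Woodward \cite{TW}. Also, Theorem \ref{t.main} shows that any
closed chain in $\CC^n$ with the exceptional dimensions has a real counterpart
in $\RR^{n+1}$.
\end{myremark}

\section{Changes in Ritz Values of Real Symmetric Operators}\label{s.ritz}
The Ritz values of a Hermitian operator $A$ on a trial subspace $\X$ are the
eigenvalues of $P_\X A|_\X$. We follow the idea of Knyazev and Argentati
\cite{KA} to turn them into angles by Halmos's extension of $A$ to a projector
\cite{Hal50}. Since Theorem \ref{t.main} is exact in each dimension, we use
the smallest extension.

After a shift and a scaling, $0\le A\le I$. Fix integers $0\le n_0,n_1<n$ with
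$n_0+n_1\le n$. For $\FF=\RR$ or $\CC$, let ${\mathcal A}_\FF$ be the set of
Hermitian operators on $\FF^n$ such that
$$
0\le A\le I,\qquad\dim\ker A\ge n_0,\qquad\dim\ker(I-A)\ge n_1 .
$$
The choice $n_0=n_1=1$ means that just the extreme eigenvalues are given, as
in (\ref{e.KA}). Put $r=n-n_0$ and $N=2n-n_0-n_1$.

On a subspace $\X$ of dimension $p$, at least $\max\{p+n_0-n,0\}$ Ritz values
equal $0$, and at least $\max\{p+n_1-n,0\}$ equal $1$. Delete that many. The
number of the remaining values is $\min\{p,r,N-p,N-r\}$, and we write them as
$\cos^2\Psi(A,\X)$ with $\Psi(A,\X)\in\Sigma_N(p,r)$.

\begin{theorem}\label{t.ritz}
Let $0<p,q<n$, and exclude the case where $n_0=n_1$ and $p=q=n-n_0$. Let
$\Theta\in\Sigma_n(p,q)$, $\Psi\in\Sigma_N(p,r)$, and
$\Psi'\in\Sigma_N(q,r)$. Let $\hat\Theta\in\Sigma_N(p,q)$ be $\Theta$ with
zeros appended. The following are equivalent.
\begin{enumerate}
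\item[\rm(a)] There are $A\in{\mathcal A}_\RR$ and subspaces
$\X,\Y\subset\RR^n$ of dimensions $p,q$ with $\Theta(\X,\Y)=\Theta$,
$\Psi(A,\X)=\Psi$, and $\Psi(A,\Y)=\Psi'$.
\item[\rm(b)] The same holds with $\CC$ in place of $\RR$.
\item[\rm(c)] The vectors $w_N(p,q;\hat\Theta)$, $w_N(q,r;\Psi')$, and
$w_N(r,p;\Psi)$ satisfy {\rm(\ref{e.horn})} with $m=3$ and with $N$ in place
of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The excluded case is $p=q=r=N/2$. By Theorem \ref{t.main}, it suffices to show
over each field that $A,\X,\Y$ exist if and only if there are subspaces
$\hat\X,\hat\Y,\Z\subset\FF^N$ of dimensions $p,q,r$ with
$$
\Theta(\hat\X,\hat\Y)=\hat\Theta,\qquad\Theta(\hat\X,\Z)=\Psi,\qquad
\Theta(\hat\Y,\Z)=\Psi' .
$$
By (\ref{e.can}), the Ritz values of $P_\Z$ on $\hat\X$ are
$\cos^2\Theta(\hat\X,\Z)$ together with $\max\{p-r,0\}$ zeros and
$\max\{p+r-N,0\}$ ones. These are exactly the numbers of the deleted values.
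The same holds for $\hat\Y$.

Given $A$, embed the range of $A$ isometrically in $\Z=\FF^r$, and the range
of $I-A$ in $\FF^{N-r}$. Then $Vx=(A^{1/2}x,(I-A)^{1/2}x)$ defines an isometry
into $\FF^N$ with $V^\ast P_\Z V=A$. We take $\hat\X=V\X$ and $\hat\Y=V\Y$.

Conversely, let $\hat\X,\hat\Y,\Z$ be given. The dimension of $\hat\X+\hat\Y$
is $\max\{p,q\}$ plus the number of nonzero entries of $\Theta$, so it is at
most $n$. Since $n\le N$, there is a subspace $\V\supset\hat\X+\hat\Y$ of
dimension $n$. The operator $A=P_\V P_\Z|_\V$ satisfies $0\le A\le I$, and the
ranks of $A$ and $I-A$ are at most $r=n-n_0$ and $N-r=n-n_1$. It has the same
Ritz values as $P_\Z$ on $\hat\X$ and $\hat\Y$. We identify $\V$ with $\FF^n$.
\end{proof}

Thus the possible angles and Ritz values form a convex polytope in the
variables $\Theta,\Psi,\Psi'$. If only the extreme eigenvalues are given, the
sole excluded case is that of two hyperplanes. In every other case, any bound
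in terms of these data that holds for real symmetric matrices of order $n$
also holds for complex Hermitian matrices of order $n$, and any case of
equality has a real example.

\section{Applications to Orthogonal Matrices and to Graphs}\label{s.appl}

\subsection{Eigenvalues of Products of Orthogonal Matrices}
So far we have used products of matrices to study angles. Now we go in the
opposite direction.

\begin{theorem}\label{t.prod}
Let $V_1,\ldots,V_m\in O(n)$. Assume that $n$ is odd, or that some $V_i$ has
determinant $-1$, or that every $V_i$ has the eigenvalue $1$. If there are
unitary matrices with the same eigenvalues as the $V_i$ and with the product
$I$, then there are real orthogonal matrices with these properties.
\end{theorem}
\begin{proof}
Appending identity matrices, we may assume that $m\ge3$. The order of the
factors is immaterial, since $UV=V(V^{-1}UV)$. The number of factors with
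determinant $-1$ is even, say $2l$.

The case $n=1$ is trivial. If $n=2$ and $l=0$, then all $V_i=I$. If $n=2$ and
$\det V_m=-1$, then $(V_1\cdots V_{m-1})^{-1}$ has determinant $-1$, and
therefore has the same eigenvalues as $V_m$.

Let $n\ge3$. We choose dimensions $p_i$, not all equal to $n/2$, such that the
eigenvalues of $V_i$ are $\exp(2\pi\ii w^i_j)$ for some
$\Theta^i\in\Sigma_n(p_i,p_{i+1})$.
\begin{itemize}
\item If $n$ is odd, we change the signs of the $2l$ factors with determinant
$-1$, and take $p_i=(n-1)/2$.
\item If $n$ is even and $l=0$, then in each $V_i$ the eigenvalue $1$ has
positive even multiplicity. We take $p_i=n/2-1$.
\item If $n$ is even and $l>0$, we put the factors with determinant $-1$ first.
In each of them, $1$ and $-1$ have odd multiplicities. We take $p_i=n/2-1$ for
$i=2,4,\ldots,2l$, and $p_i=n/2$ otherwise.
\end{itemize}
By Theorem \ref{t.AW}, $\Theta\in\PP$. Theorem \ref{t.main} gives real
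subspaces, and the matrices $R_iR_{i+1}$ have the required properties.
\end{proof}

For odd $n$ this is the multiplicative version of the theorem of Belkale and
Kumar \cite{BK}. It follows that the ordered rotation angles in $[0,\pi]$ of
matrices in $SO(2k+1)$ with the product $I$ form a convex polytope, although
this group is not simply connected. For even $n$ and $l>0$, the theorem
supplies the inequalities for products of classes of the disconnected group
$O(n)$. Meinrenken \cite{Mei} asks for such inequalities when the identity
component is simply connected. Our result describes the union over the lifts
to ${\rm Pin}(n)$, and not each lift separately.

\begin{myremark}\label{r.sp}
The assumption in Theorem \ref{t.prod} cannot be dropped for any even $n$. Let
$V_1^2=V_2^2=-I$, and let $V_3\in SO(n)$ have simple eigenvalues. A unitary
solution exists as a direct sum of solutions in $SU(2)$. In a real solution
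$U_1U_2U_3=I$, the map $x\mapsto U_1\bar x$ would preserve each eigenspace of
$U_1U_2$. This map is antilinear with the square $-I$, so the eigenspaces would
have even dimensions.

The analogous statement for the compact symplectic group
$Sp(k)\subset U(2k)$ is false for $k\ge2$. Three complex diagonal sign
matrices, each with exactly two entries $-1$, can multiply to $I$. In $Sp(k)$,
three involutions with these eigenvalues and with the product $I$ would
commute. They would be simultaneously diagonal over $\HH$, each with exactly
one entry $-1$, which is impossible.
\end{myremark}

\subsection{Angles Prescribed Along the Edges of a Graph}
Let $\Gamma$ be a finite simple graph, with a dimension $0<p_v<n$ attached to
each vertex. Let $\PP_\FF(\Gamma)$ be the set of the families
$(\Theta(\X_u,\X_v))$, indexed by the edges $uv$, that arise from subspaces
$\X_v\subset\FF^n$ with $\dim\X_v=p_v$. Theorem \ref{t.main} concerns cycles.
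We now find all graphs for which its conclusion survives. The same class of
graphs appears in Laurent's theorem \cite{Lau} on angles between real unit
vectors in a space of unrestricted dimension.

\begin{theorem}\label{t.graph}
The following are equivalent.
\begin{enumerate}
\item[\rm(a)] The graph $\Gamma$ has no $K_4$ minor.
\item[\rm(b)] $\PP_\RR(\Gamma)=\PP_\CC(\Gamma)$ for every $n$ and all
dimensions $p_v$ of which at most two equal $n/2$.
\item[\rm(c)] $\PP_\RR(\Gamma)$ is convex for all such $n$ and $p_v$.
\end{enumerate}
If they hold, then for such dimensions $\PP_\RR(\Gamma)$ is a convex polytope
and equals $\PP_\HH(\Gamma)$.
\end{theorem}
\begin{proof}
Graphs with at most two vertices are covered by (\ref{e.can}). Any other graph
with no $K_4$ minor is a spanning subgraph of a graph $\Gamma'$ built from a
triangle by repeatedly joining a new vertex to both ends of an existing edge
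\cite[Prop. 7.3.1]{Die}. Angles on the edges of $\Gamma'$ can be realized if
and only if they can be realized on each triangle of this construction, since
we can attach the triangles one at a time along congruent pairs. In no
triangle are all dimensions equal to $n/2$. By Theorem \ref{t.main},
$\PP_\FF(\Gamma')$ is a convex polytope that does not depend on $\FF$. The set
$\PP_\FF(\Gamma)$ is its coordinate projection. This proves that (a) implies
(b), (c), and the last statement.

Suppose that $\Gamma$ has a $K_4$ minor, i.e., four disjoint connected sets of
vertices that are pairwise joined by edges. Take any $n\ge3$ and $p_v=1$.
Assign to the four sets the lines spanned by
$$
e_1,\qquad e_2,\qquad e_1+e_2,\qquad e_1+ze_2,
$$
where $|z|=1$, and assign the line spanned by $e_3$ to all other vertices.
Only the angle between the third and the fourth line depends on $z$. It equals
$0$, $\pi/2$, and $\pi/4$ for $z=1$, $-1$, and $\ii$, respectively. Hence the
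family for $z=\ii$ lies in $\PP_\CC(\Gamma)$ and is the midpoint of two
families in $\PP_\RR(\Gamma)$.

In a real realization of this family, the zero angles would force a single
line on each of the four sets. The first two lines would be orthogonal. The
other two would make the angle $\pi/4$ with both, and would therefore be
bisectors in the plane of the first two. The angle between such bisectors is
$0$ or $\pi/2$. So the family is not real, and both (b) and (c) fail.
\end{proof}

\section*{Conclusions}
The angles around a closed chain of subspaces do not distinguish between real,
complex, and quaternionic spaces, unless every subspace has half the dimension
of the space. Outside this case we obtain a complete list of linear
inequalities for the angles of real subspaces. The corresponding lists follow
for Ritz values of real symmetric operators and for products of orthogonal
matrices, under the restrictions of Theorems \ref{t.ritz} and \ref{t.prod}.
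The proof establishes the existence of the real subspaces but gives no formula
for them. It also does not determine the possible changes in Ritz values when
the interior eigenvalues of the operator are prescribed as well.

\end{document}
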